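# The Worst-Case Convergence Rate of a Distributed Optimization Algorithm for the Predictive Control of Smart Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case convergence rate of the hierarchical algorithm of Braun, Grüne, Kellett, Weller, and Worthmann, up to absolute constants in the iteration count. The algorithm flattens the demand of $\mathcal I$ households with lossless batteries over $N$ sampling intervals, using parallel best responses and an exact line search. Let $B$ be the largest power range of a battery. After $\ell$ iterations the optimality gap is at most $NB^2\Phi(\ell/128)$, where**

$$\Phi(t)=\max\Big\{\tfrac1t\,e^{-t/\mathcal I},\ \min\big\{\tfrac1t,\tfrac{N^2}{t^2}\big\}\,e^{-t/(\mathcal IN^2)}\Big\}.$$

**Conversely, for all $N\ge15$, $\mathcal I\ge2$, and $\ell\ge1$, there is a network on which the gap is at least $NB^2\Phi(M\ell)$, where $M$ is an absolute constant and the algorithm starts from idle batteries. The individual schedules converge, with an explicit error estimate. Moreover, a predetermined step size removes the first term of $\Phi$. For fixed $N\ge15$, this improves the worst case over all network sizes from order $1/\ell$ to $O(1/\ell^2)$.**

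***Index Terms*—Distributed Optimization, Iteration Complexity, Model Predictive Control, Smart Grid**

## I. Introduction

Large optimization problems are often solved by letting agents optimize their own variables in parallel and then combining their proposals. Such Jacobi schemes are classical [2], and their convergence theory covers line searches [3], regularization [4], and general space decompositions [5]. Every iteration costs a round of communication. Whether a scheme scales therefore depends on how the number of iterations grows with the number of agents.

Braun et al. [1] proposed a scheme of this kind for the model predictive control (MPC) of residential batteries. Their main result, [1, Theorem IV.5], states that the cost converges to the centralized optimum. It gives no rate, and convergence of the individual schedules is left open there. Their experiments show linear convergence, with an iteration count that appears to grow sublinearly in the number $\mathcal I$ of households.

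Existing theory gives partial answers. Standard descent arguments yield a gap of order $1/\ell$ after $\ell$ iterations [5], [6]. The error bounds of Luo and Tseng [7] yield linear convergence with data-dependent constants. Battery constraints define generalized polymatroids [8], so the problem is also an instance of the proximal problem of decomposable submodular minimization. For that problem, Nishihara, Jegelka, and Jordan [9] and Ene, Nguyen, and Végh [10] showed that alternating projections have the worst-case contraction factor $1-\Theta(1/(\mathcal IN^2))$, where $N$ corresponds to the prediction horizon.

In this paper, we determine the iteration complexity of the algorithm of [1] jointly in $\mathcal I$, $N$, and the accuracy. The upper bound holds for all loads, capacities, and admissible initializations. It contains a regime of order $N^2/\ell^2$, in which it improves on both the $1/\ell$ estimate and the linear estimate. For $N\ge15$ and $\mathcal I\ge2$ we prove a matching lower bound within the model of [1], with its exact line search and its zero initialization. One of the two terms of the rate is caused by the line search, and we remove it by changing only the step size.

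Sections II and III describe the model and the centralized problem. Section IV contains the algorithm, the main theorem, and a comparison with earlier work. Section V constructs the networks that give the lower bound, and Section VI concludes.

## II. The Network of Residential Energy Systems

We use the model of [1]. Residential energy system (RES) $i\in\{1,\dots,\mathcal I\}$ obeys

$$x_i(j+1)=x_i(j)+Tu_i(j),\qquad z_i(j)=w_i(j)+u_i(j).$$

Here $x_i$ is the stored energy, $u_i$ the charging power, $w_i$ the net load, $z_i$ the power drawn from the grid, and $T>0$ the sampling period. Given $x_i(0)\in[0,C_i]$ and $\underline u_i<0<\overline u_i$, the admissible schedules form the polytope

$$U_i=\Big\{v\in\mathbb R^N:\ \underline u_i\le v(j)\le\overline u_i,\ \ 0\le x_i(0)+T\sum_{k=0}^{j}v(k)\le C_i,\ \ j=0,\dots,N-1\Big\}.$$

We set $U=U_1\times\dots\times U_{\mathcal I}$ and $B=\max_i(\overline u_i-\underline u_i)$. The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $X$ is $\operatorname{proj}_X$, and $\chi_0,\dots,\chi_{N-1}$ are the unit vectors.

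## III. The Centralized Optimal Control Problem

Fix one MPC time step. Let $\bar\zeta$ be the mean of $w_i(j)$ over all $i$ and $j$, and put $a(j)=\frac1{\mathcal I}\sum_iw_i(j)-\bar\zeta$. The entries of $a$ sum to zero, and every such vector occurs (take $w_i=a$). The centralized problem is

$$V^\sharp=\min_{u\in U}V(u),\qquad V(u)=\|r(u)\|^2,\qquad r(u)=a+\frac1{\mathcal I}\sum_{i=1}^{\mathcal I}u_i. \tag{1}$$

By strict convexity of $\|\cdot\|^2$, all minimizers have the same residual $r^\sharp$. For $u\in U$ and $r=r(u)$,

$$V(u)-V^\sharp=\|r-r^\sharp\|^2+2\langle r^\sharp,r-r^\sharp\rangle,\qquad \langle r^\sharp,r-r^\sharp\rangle\ge0. \tag{2}$$

We measure suboptimality by the dimensionless gap

$$\delta(u)=\frac{V(u)-V^\sharp}{NB^2}.$$

## IV. Distributed Computation and Its Complexity

### A. The Algorithm

We state the algorithm of [1] in terms of the inputs, without its stopping test.

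**Algorithm 1.** Choose $u^0\in U$. For $\ell=1,2,\dots$, write $u=u^{\ell-1}$ and $r=r(u)$, and perform two steps.

- **RES $i$** computes its best response
$$u_i^\star=\operatorname*{argmin}_{v\in U_i}\big\|r+(v-u_i)/\mathcal I\big\|^2=\operatorname{proj}_{U_i}(u_i-\mathcal Ir).$$
- **The central entity** forms $d=u^\star-u$, chooses $\theta\in[0,1]$ to minimize $V(u+\theta d)$, and sets $u^\ell=u+\theta d$.

We call $u^0=0$ the *cold start* and write $\delta_\ell=\delta(u^\ell)$. Let $\bar d=\frac1{\mathcal I}\sum_id_i$ and $Q=\frac1{\mathcal I}\sum_i\|d_i\|^2$. Jensen's inequality and the optimality condition of the projection give

$$\|\bar d\|^2\le Q\le NB^2,\qquad Q\le-\mathcal I\langle r,\bar d\rangle. \tag{3}$$

Thus $\bar d=0$ implies $d=0$. Otherwise, $\theta=\min\{1,-\langle r,\bar d\rangle/\|\bar d\|^2\}$.

### B. Convergence Rate of Algorithm 1

For $t>0$ define

$$Z(t)=\frac{e^{-t/\mathcal I}}t,\qquad \psi(t)=\min\Big\{\frac1t,\frac{N^2}{t^2}\Big\},\qquad\Psi(t)=\psi(t)\,e^{-t/(\mathcal IN^2)},$$

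so that $\Phi=\max\{Z,\Psi\}$. These functions are decreasing, and multiplying the argument by $c\ge1$ divides the value by at least $c$.

We first bound the distance to the set of minimizers. The proof follows the path argument of [10]. The middle term of the bound, which does not involve $\mathcal I$, comes from combining that argument with the power limits.

**Lemma IV.1.** *For every $u\in U$ there is a minimizer $u^\sharp$ of (1) such that*

$$\frac1{\mathcal I}\sum_i\|u_i^\sharp-u_i\|^2\le NB^2R(\delta(u)),\qquad R(\delta):=\min\{1,\ 2N\sqrt\delta,\ 2\mathcal IN^2\delta\}.$$

*Proof:* Form a graph with time nodes $0,\dots,N-1$, a root $N$, and storage nodes $(i,j)$ for $0\le j<N$. Identify each $(i,N)$ with the root. The charging arc $j\to(i,j)$ carries $u_i(j)$, and the storage arc $(i,j)\to(i,j+1)$ carries $\sum_{k\le j}u_i(k)$. Then $U$ corresponds to the flows that are conserved at the storage nodes and lie in a prescribed interval on each arc. The net outflow at time node $j$ is $\sum_iu_i(j)$.

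Choose a minimizer $u^\sharp$ for which $v=u^\sharp-u$ minimizes $\sum_i\|v_i\|_1$. By the flow decomposition theorem [11, Section 3.5], the flow of $v$ is a positive combination of simple paths and cycles, each of which traverses its arcs in the direction given by the sign of that flow. The total weight $W$ of the paths is the sum of the positive net outflows.

No cycle occurs. Indeed, the storage arcs form a tree, so a cycle contains a charging arc. Deleting the cycle would keep every arc value between those of $u$ and $u^\sharp$, preserve the residual, and decrease $\sum_i\|v_i\|_1$.

The net outflows, including that of the root, sum to zero. Hence (2) gives

$$W\le\Big\|\sum_iv_i\Big\|_1\le\mathcal I\sqrt N\,\|r(u)-r^\sharp\|\le\mathcal INB\sqrt{\delta(u)}.$$

A simple path uses each arc at most once, and at most two arcs at each time node. Therefore $\|v_i\|_\infty\le\min\{B,W\}$ and $\sum_i\|v_i\|_1\le2NW$. Consequently $\sum_i\|v_i\|^2\le\min\{\mathcal INB^2,\,2NBW,\,2NW^2\}$, which proves the claim. ■

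**Lemma IV.2.** *Let $u\in U$, let $\delta=\delta(u)$, and let $d$ be as in Algorithm 1. Then*

$$\delta(u+\theta d)\le(1-\theta)\delta+\theta^2\qquad\text{for }\theta\in[1/\mathcal I,1], \tag{4}$$

$$\delta(u+d/\mathcal I)\le(1-t)\delta+t^2R(\delta)\qquad\text{for }t\in[0,1/\mathcal I]. \tag{5}$$

*Proof:* The vector $d_i$ minimizes $2\langle r,\cdot\rangle+\|\cdot\|^2/\mathcal I$ over $U_i-u_i$. Compare it with $\lambda(u_i^\sharp-u_i)$, where $\lambda\in[0,1]$ and $u^\sharp$ comes from Lemma IV.1, and average over $i$. Since $2\langle r,r^\sharp-r\rangle\le V^\sharp-V(u)$, we obtain

$$2\langle r,\bar d\rangle+Q/\mathcal I\le NB^2\big(-\lambda\delta+\lambda^2R(\delta)/\mathcal I\big).$$

Moreover, (3) gives

$$V(u+\theta d)\le V(u)+\theta\big(2\langle r,\bar d\rangle+Q/\mathcal I\big)+\theta(\theta-1/\mathcal I)Q.$$

For (4), take $\lambda=1$ and use $R\le1$ and $Q\le NB^2$. For (5), take $\theta=1/\mathcal I$ and $\lambda=\mathcal It$. ■

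The next lemma turns the error bound into a rate, in the manner of [12].

**Lemma IV.3.** *Suppose that every iteration after the $m$-th uses either the line search or $\theta=1/\mathcal I$. Then, for all integers $\ell\ge m$ and $k\ge1$,*

$$\delta_{\ell+1}\le\Big(1-\frac1{8\mathcal IN^2}\Big)\delta_\ell,\qquad \delta_{m+3k}\le\max\big\{\delta_me^{-k/(2\mathcal I)},\ \Psi(k/16)\big\}. \tag{6}$$

*Proof:* Both rules decrease the cost at least as much as (5) guarantees. In particular, the gap is nonincreasing, and we may assume that it stays positive. Choose $t=\min\{1/\mathcal I,\delta/(2R(\delta))\}$ in (5). Each step $\delta\mapsto\delta^+$ then satisfies

$$\text{(a)}\quad\delta^+\le\Big(1-\frac1{2\mathcal I}\Big)\delta\qquad\text{or}\qquad\text{(b)}\quad\delta^+\le\delta-\frac{\delta^2}{4R(\delta)}.$$

Either alternative implies the first inequality in (6).

If at least $k$ of the $3k$ steps satisfy (a), then $\delta_{m+3k}\le\delta_me^{-k/(2\mathcal I)}$. Otherwise at least $2k$ steps satisfy (b). Such a step increases $1/\delta$ by at least $1/4$, because $R\le1$. It also increases $1/\sqrt\delta$ by at least $1/(16N)$, because $R(\delta)\le2N\sqrt\delta$ and $(1-x)^{-1/2}\ge1+x/2$. After $k$ such steps, the gap is at most $\min\{4/k,256N^2/k^2\}\le\psi(k/16)$. The next $k$ steps multiply it by at most $e^{-k/(8\mathcal IN^2)}$. ■

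We can now state the main result.

**Theorem IV.4.** *Consider Algorithm 1 with its exact line search.*

*(i) For all $N,\mathcal I\ge1$, all data, and all $u^0\in U$,*

$$V(u^\ell)-V^\sharp\le NB^2\,\Phi(\ell/128)\qquad\text{for all }\ell\ge1.$$

*(ii) There is an absolute constant $M$ such that, for all $N\ge15$, $\mathcal I\ge2$, and $\ell\ge1$, some network with at most two types of batteries satisfies, from the cold start,*

$$V(u^\ell)-V^\sharp\ge NB^2\,\Phi(M\ell).$$

*Proof of (i):* By (4) and (5), the line search achieves $\delta_{\ell+1}\le(1-t)\delta_\ell+t^2$ for every $t\in[0,1]$. Taking $t=1$ gives $\delta_1\le1$. Taking $t=\delta_\ell/2$ thereafter gives $\delta_k\le4/k$. Lemma IV.3 with $m=k$ now yields $\delta_{4k}\le\Phi(k/16)$. For $\ell\ge4$, use $k=\lfloor\ell/4\rfloor\ge\ell/8$. For $\ell\le3$, we have $\delta_\ell\le1\le Z(\ell/128)$. ■

Part (ii) is proved in Section V. Together, the two parts determine the number of communication rounds.

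**Corollary IV.5.** *Let $N\ge15$, $\mathcal I\ge2$, and $0<\varepsilon\le1$. The least $\ell\ge1$ for which Algorithm 1 guarantees $\delta_\ell\le\varepsilon$ on all networks is, up to absolute constant factors,*

$$\mathcal I\log\Big(1+\frac1{\mathcal I\varepsilon}\Big)+\mathcal IN^2\log\Big(1+\frac{\min\{1/\varepsilon,\ N/\sqrt\varepsilon\}}{\mathcal IN^2}\Big). \tag{7}$$

*This holds both for the cold start and for the worst admissible initialization.*

*Proof:* By Theorem IV.4, the number lies between $\Phi^{-1}(\varepsilon)/M$ and $\lceil128\,\Phi^{-1}(\varepsilon)\rceil$, where $\Phi^{-1}=\max\{Z^{-1},\Psi^{-1}\}$. Let $\mathsf W$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$, and put $A=\mathcal IN^2$. Then

$$Z^{-1}(\varepsilon)=\mathcal I\,\mathsf W\Big(\frac1{\mathcal I\varepsilon}\Big),\qquad\Psi^{-1}(\varepsilon)=\min\Big\{A\,\mathsf W\Big(\frac1{A\varepsilon}\Big),\ 2A\,\mathsf W\Big(\frac N{2A\sqrt\varepsilon}\Big)\Big\}.$$

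From $e^x-1\le xe^x\le e^{2x}-1$ we get $\frac12\log(1+y)\le\mathsf W(y)\le\log(1+y)$. Rounding up costs only a constant factor, since (7) is at least $\log2$. ■

The schedules themselves also converge. Without explicit constants, this can be derived from the theory of [7].

**Corollary IV.6.** *Under the assumption of Lemma IV.3, $u^\ell$ converges to a minimizer $u^\infty$ of (1), and for $\ell\ge m$,*

$$\Big(\frac1{\mathcal I}\sum_i\|u_i^\ell-u_i^\infty\|^2\Big)^{1/2}\le6\,\mathcal IN\sqrt{V(u^\ell)-V^\sharp}.$$

*Proof:* Put $\Delta_k=V(u^k)-V^\sharp$ and consider the step from $u^k$, $k\ge m$. Both rules satisfy $\theta\|\bar d\|^2\le-\langle r,\bar d\rangle$. By (3), $\Delta_k-\Delta_{k+1}\ge-\theta\langle r,\bar d\rangle\ge\theta^2Q/\mathcal I$. If $\Delta_k=0$, the iterate does not move. Otherwise, (6) bounds the length of the step by

$$\theta\sqrt Q\le\sqrt{\mathcal I(\Delta_k-\Delta_{k+1})}\le\sqrt8\,\mathcal IN\,\frac{\Delta_k-\Delta_{k+1}}{\sqrt{\Delta_k}}\le6\,\mathcal IN\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$

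Summing over $k\ge\ell$ proves convergence and the estimate. The limit is optimal because $\Delta_k\to0$. ■

### C. Predetermined Step Sizes

By Theorem IV.4, the worst case over all $\mathcal I$ is of order $1/\ell$ for every $N\ge15$, owing to the term $Z$. We now remove this term without changing the local problems or the messages. In this subsection, vectors in $\mathbb R^N$ are given an additional entry $0$ with index $N$, and $\chi_N:=0$. The following property of generalized polymatroids is standard.

**Lemma IV.7.** *Let $v$ minimize $\langle p,\cdot\rangle$ over $U_i$. Suppose that $g(j)<g(k)$ implies $p(j)<p(k)$ for all $j,k\in\{0,\dots,N\}$. Then $v$ minimizes $\langle g,\cdot\rangle$ over $U_i$.*

*Proof:* Let $v'\in U_i$. Apply the flow decomposition from Lemma IV.1 to battery $i$ alone. It writes $v'-v$ as a sum of vectors $\lambda(\chi_j-\chi_k)$ with $\lambda>0$ and $v+\lambda(\chi_j-\chi_k)\in U_i$. Optimality of $v$ gives $p(j)\ge p(k)$ for each summand, and hence $g(j)\ge g(k)$. ■

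**Theorem IV.8.** *Let iteration $\ell$ of Algorithm 1 use the step size $\max\{3/(\ell+2),\,1/\mathcal I\}$. Then, for all $N,\mathcal I\ge1$, all data, and all $u^0\in U$, the schedules converge to a minimizer of (1), and*

$$V(u^\ell)-V^\sharp\le NB^2\,\Psi(\ell/624)\qquad\text{for all }\ell\ge1.$$

*In particular, the gap is $O(N^3B^2/\ell^2)$ with an absolute constant.*

*Proof:* Put $\ell_0=3\mathcal I-2$, $\theta_\ell=3/(\ell+2)$, and $r^\ell=r(u^\ell)$. The step size is $\theta_\ell\ge1/\mathcal I$ for $1\le\ell\le\ell_0$, and $1/\mathcal I$ afterwards. Convergence of the schedules thus follows from Corollary IV.6.

Let $K$ be the convex hull of all vectors obtained from $4B\cdot(1,2,\dots,N)$ by permutations and sign changes. Its points have squared norm at most $\rho^2:=16B^2N^3$. Define

$$y^\ell=\operatorname{proj}_{\theta_\ell K}(r^\ell),\qquad g^\ell=r^\ell-y^\ell.$$

Then $y^\ell$ maximizes $\langle g^\ell,\cdot\rangle$ over $\theta_\ell K$. In Steps 1 and 2, let $1\le\ell\le\ell_0$.

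*Step 1: the best response $u_i^\star$ of iteration $\ell$ minimizes $\langle g^\ell,\cdot\rangle$ over $U_i$.* By its optimality condition, $u_i^\star$ minimizes $\langle p_i,\cdot\rangle$ for $p_i=r^{\ell-1}+d_i/\mathcal I$. Also,

$$\|p_i-r^\ell\|_\infty=\|d_i/\mathcal I-\theta_\ell\bar d\|_\infty\le2\theta_\ell B.$$

Let $g^\ell(j)<g^\ell(k)$. Every vertex $y$ of $\theta_\ell K$ that maximizes $\langle g^\ell,\cdot\rangle$ has $y(j)\le y(k)$. Otherwise, swapping the two entries would improve it, or changing a sign would if one index is $N$. The two entries are distinct integer multiples of $4\theta_\ell B$. By convexity, $y^\ell(k)-y^\ell(j)\ge4\theta_\ell B$. Hence $r^\ell(k)-r^\ell(j)>4\theta_\ell B$, so $p_i(j)<p_i(k)$, and Lemma IV.7 applies.

*Step 2: a Lyapunov function.* Let $y^\sharp$ maximize $\langle r^\sharp,\cdot\rangle$ over $K$, and put $\lambda=2/(\ell+1)$. Then

$$(1-\theta_\ell)\theta_{\ell-1}+\theta_\ell\lambda=\theta_\ell, \tag{8}$$

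so $\tilde y=(1-\theta_\ell)y^{\ell-1}+\theta_\ell\lambda y^\sharp$ lies in $\theta_\ell K$. For $\tilde g=(1-\theta_\ell)g^{\ell-1}+\theta_\ell(r^\sharp-\lambda y^\sharp)$, Step 1 gives

$$\langle g^\ell,\tilde g-g^\ell\rangle=\theta_\ell\langle g^\ell,r^\sharp-r(u^\star)\rangle+\langle g^\ell,y^\ell-\tilde y\rangle\ge0.$$

Therefore

$$\|g^\ell\|^2\le\|\tilde g\|^2\le(1-\theta_\ell)\|g^{\ell-1}\|^2+\theta_\ell\|r^\sharp-\lambda y^\sharp\|^2.$$

Define $H_\ell=\|g^\ell\|^2-V^\sharp+2\theta_\ell\langle r^\sharp,y^\sharp\rangle$. Expanding the last square and using (8), we find

$$H_\ell\le(1-\theta_\ell)H_{\ell-1}+\theta_\ell\lambda^2\rho^2.$$

Thus $\ell(\ell+1)(\ell+2)H_\ell$ grows by at most $12\rho^2$ per iteration, and $H_\ell\le12\rho^2/\ell^2$.

Since $\langle r^\sharp,y^\ell\rangle\le\theta_\ell\langle r^\sharp,y^\sharp\rangle$, we also have

$$H_\ell\ge\|r^\ell-r^\sharp-y^\ell\|^2+2\langle r^\sharp,r^\ell-r^\sharp\rangle.$$

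By (2), $V(u^\ell)-V^\sharp\le2H_\ell+2\|y^\ell\|^2\le42\rho^2/\ell^2$, that is, $\delta_\ell\le672N^2/\ell^2$. In addition, (4) shows that $\ell(\ell+1)(\ell+2)\delta_\ell$ grows by at most $9\ell$ in iteration $\ell$, so $\delta_\ell\le5/\ell$. Together,

$$\delta_\ell\le\psi(\ell/26)\qquad\text{for }1\le\ell\le\ell_0. \tag{9}$$

*Step 3: all iteration counts.* The gap is nonincreasing from $\ell_0$ on. For $\ell\le4\ell_0<12\mathcal I$, (9) gives

$$\delta_\ell\le\psi(\ell/104)\le\tfrac12\psi(\ell/208)\le\Psi(\ell/208).$$

For $\ell>4\ell_0$, put $k=\lfloor\ell/4\rfloor\ge\ell_0\ge\mathcal I$. By (6) with $m=\ell_0$ and by (9),

$$\delta_\ell\le\max\{\psi(\mathcal I/26)e^{-k/(2\mathcal I)},\ \Psi(k/16)\}.$$

The number $c=e^{k/(8\mathcal I)}$ satisfies $c\ge\max\{1,k/(3\mathcal I)\}$. Hence $\psi(\mathcal I/26)\le c^2\psi(c\mathcal I/26)\le c^2\psi(k/78)$. It follows that $\delta_\ell\le\Psi(k/78)\le\Psi(\ell/624)$. ■

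### D. Comparison to Earlier Estimates

*a) Sublinear and linear bounds:* Inequality (4) is the usual Frank–Wolfe estimate [6], and the order of the contraction factor in (6) is that of [10]. Transferred to Algorithm 1, these arguments give $O(1/\varepsilon)$ and $O(\mathcal IN^2\log(1/\varepsilon))$ iterations. Even their minimum is not sharp. For $\mathcal I=N^2$ and $\varepsilon=N^{-4}$ it is of order $N^4$, whereas (7) is of order $N^3$.

*b) Lower bounds:* The example in [9] concerns alternating projections for graph cut functions, without a line search. Canon and Cullum [13] established zigzagging for the Frank–Wolfe method with line search. Their result does not carry over directly, since Algorithm 1 converges linearly for each $\mathcal I$. Section V builds on both ideas. Our lower bound concerns Algorithm 1 only, and other methods, such as accelerated ones [10], can be faster.

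*c) Predetermined step sizes:* It is known that such step sizes can outperform a line search in the Frank–Wolfe method. Rates $O(1/\ell^2)$ on polytopes, with data-dependent constants and under regularity assumptions such as strict complementarity, appear in [14], [15], [16]. A bound $O(1/\ell)$ on the distance to the solution for polytopes is due to Harks, as reported in [17], which studies how its constant depends on the polytope. We do not claim this phenomenon as new. Theorem IV.8 establishes it for the cost under best responses, with a constant depending only on $N$ and $B$, and retains linear convergence. The set $K$ is modeled on the invariant regions for greedy error diffusion and the carpool problem [18], [19].

## V. Two Worst-Case Studies

This section proves Theorem IV.4(ii). Throughout, $N\ge15$, and Algorithm 1 uses the line search and the cold start.

### A. Identical Batteries

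We reduce the algorithm to a map of the plane and select a slow orbit by a connectedness argument. A planar reduction is also used in [20], for the Frank–Wolfe method on a ball.

**Lemma V.1.** *For $\mathcal I\ge26$ there is a network of identical batteries with $\delta_\ell\ge e^{-4\ell/\mathcal I}/(114\,\ell)$ for all $\ell\ge1$.*

*Proof:* *Step 1: the network.* Let $n=N-2$ and $\sigma\in[1/4,3/4]$. Take $\underline u_i=\sigma-1$, $\overline u_i=\sigma+1$, $C_i=4NT$, and $x_i(0)=2NT$. Then $B=2$, and the capacity constraints are redundant. Define

$$\gamma=\tfrac54\sqrt{1+\sigma^2},\qquad h_1=\tfrac12\big(n\gamma-N\sigma(1-\sigma)\big)>0,\qquad h_2=h_1+N\sigma,$$

$$a=(-\sigma,\dots,-\sigma,\ -h_1-1-\sigma,\ h_2+1-\sigma).$$

The entries of $a$ sum to zero, and $h_1(1+\sigma)+h_2(1-\sigma)=n\gamma$.

All RESs keep the same schedule. By induction, their best responses in the last two slots are $\overline u_i$ and $\underline u_i$, and the residual has the form

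$$r=\big(\pm s,\dots,\pm s,\ -h_1-\lambda(1+\sigma),\ h_2+\lambda(1-\sigma)\big),$$

with a common sign and $s,\lambda\in[0,1]$. Each iteration multiplies $\lambda$ by $1-\theta$. Put $g=\lambda\gamma$ and $\eta=32/(25n)\le1/10$. Then

$$V(u)-V^\sharp=n(s^2+2g+\eta g^2),\qquad\text{so}\qquad\delta(u)\ge g/3. \tag{10}$$

In the first $n$ slots, the best response moves by $D(s)=\min\{\mathcal Is,1+s\}$ against the sign of the residual. For $s>0$, one iteration is therefore the continuous map $F(s,g)=(s^+,g^+)$ given, with $D=D(s)$, by

$$\theta=\min\Big\{1,\frac{sD+g+\eta g^2}{D^2+\eta g^2}\Big\},\qquad s^+=\theta D-s,\qquad g^+=(1-\theta)g.$$

This map does not depend on $\sigma$, and the cold start is the point $(\sigma,\gamma)$. Optimality of $\theta$ gives

$$s^+D(s)\le g(1+\eta g^+),\qquad\text{with equality if }\theta<1. \tag{11}$$

*Step 2: points reached in two iterations.* Call $s$ *saturated* if $s\ge1/(\mathcal I-1)$, that is, if $D(s)=1+s$. Every $s\ge1/25$ is saturated. If $s$ is saturated and $y=g/(1+s)\in(0,1)$, substitution gives

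$$F(s,g)=X(y):=\frac{(y+\eta y^2,\ y-y^2)}{1+\eta y^2}.$$

The first entry of $X(y)$ is strictly increasing in $y$ and lies in $[y,1)$. At $X(y)$, the ratio $g/(1+s)$ equals

$$f(y)=\frac{y(1-y)}{1+y+2\eta y^2}<y.$$

The initial ratio $\gamma/(1+\sigma)$ exceeds $1$ at $\sigma=1/4$ and is below $9/10$ at $\sigma=3/4$. Moreover, $f(9/10)>1/25$ and $f(1)=0$. By the intermediate value theorem, every $X(y)$ with

$$y\in Y:=[f(1/25),\,1/25]\subset[1/30,\,1/25]$$

is the second iterate from the cold start for some $\sigma$.

*Step 3: an orbit on which $s$ never increases.* For $y\in Y$, let $(s_k,g_k)=F^k(X(y))$, and let $\theta_k$ be the step size used at this point. The *exit time* is the first $k$ with $s_{k+1}>s_k$. If $0<s_k<1$, then $\theta_k=1$ implies $s_{k+1}=\min\{(\mathcal I-1)s_k,1\}>s_k$. So for all $k$ before the exit time we have $\theta_k<1$, equality in (11), $s_{k+1}>0$, and $0<g_{k+1}<g_k$.

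Suppose that no exit occurs before $k$. If $s_k$ is saturated, so are its predecessors, and Step 2 gives

$$(s_k,g_k)=X(f^k(y)),\qquad s_{k+1}<s_k. \tag{12}$$

We claim that if $s_{k+1}=s_k$, then the exit time is $k+2$. In this case $s_k$ is not saturated, so $\theta_k=2/\mathcal I$. Put $G_m=g_m(1+\eta g_{m+1})$. Since $G_{k+1}<G_k$, (11) gives $s_{k+2}<s_{k+1}$, and hence $\theta_{k+1}<\theta_k$.

Assume that $s_{k+3}\le s_{k+2}$. Then $\theta_{k+2}\le\theta_k$, and $G_m=\mathcal Is_ms_{m+1}$ for $m=k,k+1,k+2$. The numbers $\omega_m=\eta g_m/(1+\eta g_m)\in(0,1)$ decrease, and

$$G_{m+1}/G_m=(1-\theta_m)(1-\omega_{m+1}\theta_{m+1}).$$

Using $\omega_{k+2}\theta_{k+2}\le\omega_{k+1}\theta_k$, we obtain

$$\frac{s_{k+3}}{s_{k+2}}=\frac{G_{k+2}G_k}{G_{k+1}^2}\ge\frac{(1-\theta_{k+1})(1-\omega_{k+1}\theta_k)}{(1-\theta_k)(1-\omega_{k+1}\theta_{k+1})}>1,$$

because the last numerator exceeds its denominator by $(1-\omega_{k+1})(\theta_k-\theta_{k+1})$. This contradiction proves the claim.

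Now suppose that every $y\in Y$ has a finite exit time $k(y)$. By the claim, $s_{m+1}<s_m$ for all $m<k(y)$, except possibly $m=k(y)-2$. By continuity, all parameters near $y$ have exit time $k(y)$ or $k(y)-2$. The parity of $k(y)$ is therefore constant on the interval $Y$. But (12) shows that $k(1/25)=k(f(1/25))+1$, a contradiction. Hence some $y\in Y$ never exits. Fix this $y$ and a corresponding $\sigma$.

*Step 4: the rate.* On this orbit, $\theta_k=(s_k+s_{k+1})/D(s_k)\le2s_k/D(s_k)$. If $s_k$ is not saturated, then $\theta_k\le2/\mathcal I$. Otherwise, (12) and $f^k(y)\le1/25$ give $\theta_k\le2s_k\le3g_k$. In both cases $\theta_k\le1/2$, so

$$\frac1{g_{k+1}}\le\frac{1+2\theta_k}{g_k}\le\frac{1+4/\mathcal I}{g_k}+6.$$

Since $g_0\ge1/32$, it follows that $1/g_k\le(32+6k)e^{4k/\mathcal I}$. By (10), $\delta_\ell\ge\delta_{\ell+2}\ge g_\ell/3$, which proves the lemma. ■

### B. Two Types of Batteries

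In the second network, large load peaks force two types of batteries to fill and empty at alternating times. Energy can then be shifted across the horizon only by passing it back and forth between the types. This realizes with batteries the alternating structure of the example in [9]. We control the line search by a two-periodic orbit of the kind that Akaike [21] found for steepest descent.

**Lemma V.2.** *There is an absolute constant $M_1$ such that, for all $\mathcal I\ge2$ and $\ell\ge2\mathcal I$, some network with two types of batteries has $\delta_\ell\ge\Psi(M_1\ell)$.*

*Proof:* *Step 1: two faces.* Let $n$ be the largest even integer with $3n+3\le N$. Then $n\ge4$ and $n\ge N/5$. We use the following batteries, so that $B=8$.

| Type $\tau$ | Power limits | Capacity | Initial charge |
|---|---|---|---|
| 1 | $[-2,6]$ | $6T$ | $0$ |
| 2 | $[-6,2]$ | $6T$ | $2T$ |

Let $J_k=\{3k-2,3k-1\}$ for $1\le k\le n$, and let $J=\bigcup_kJ_k$. In the polytope $U^\tau$ of type $\tau$, select a face $F_\tau$ by the following successive optimizations.

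1. For $k=0,\dots,n$, maximize $v(3k)$ if $k$ is even and minimize it if $k$ is odd. Then minimize $v(3n+2)$.
2. Maximize $v(3n+1)$, and then $v(3n+3),\dots,v(N-1)$.

All entries in stage 1 reach their power limits. To see this, take $v=-1$ on $J$ and $v(3n+1)=0$ for type 1, and take $v=1$ on $J$ and $v(3n+1)=2$ for type 2. These values of $v(3n+1)$ are also maximal.

An entry $\pm6$ determines the charge both before and after its slot. Hence the sum of $v$ over each of the following groups is constant on $F_\tau$:

- for type 1, the groups $J_1\cup J_2,\ J_3\cup J_4,\ \dots,\ J_{n-1}\cup J_n$;
- for type 2, the groups $J_1,\ J_2\cup J_3,\ \dots,\ J_{n-2}\cup J_{n-1},\ J_n$.

Let $L_\tau$ be the space of vectors supported on $J$ with zero sum on each group of type $\tau$, and let $P_\tau=\operatorname{proj}_{L_\tau}$. Let $c_\tau$ be the point of $F_\tau$ that equals $(-1)^\tau$ on $J$. Then

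$$c_\tau+\{v\in L_\tau:\|v\|_\infty\le1\}\ \subset\ F_\tau\ \subset\ c_\tau+L_\tau. \tag{13}$$

For the first inclusion, note that the entries on $J$ stay in $[-2,0]$ for type 1 and in $[0,2]$ for type 2. The charge therefore moves monotonically between its prescribed values.

Combine the linear objectives above, written as minimizations, with sufficiently rapidly decreasing positive weights. This gives one vector $p$, vanishing on $J$, such that $F_\tau=\operatorname{argmin}_{U^\tau}\langle p,\cdot\rangle$ for both types. Adding a nonnegative multiple of $-\chi_0$ or $\chi_3$ preserves both faces, so we may assume that the entries of $p$ sum to zero. The vectors $p,c_1,c_2$ are orthogonal to $L_1+L_2$. Also, $\langle p,c_\tau\rangle<0$, since $0\in U^\tau\setminus F_\tau$.

For any bounded set of vectors $x$ and all sufficiently large $\kappa$,

$$\operatorname{proj}_{U^\tau}(x-\mathcal I\kappa p)=\operatorname{proj}_{F_\tau}(x). \tag{14}$$

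Indeed, the left side minimizes $\|v-x\|^2+2\mathcal I\kappa\langle p,v-c_\tau\rangle$ over $U^\tau$. The first term is Lipschitz in $v$, uniformly in $x$. The inner product is at least a fixed positive multiple of $\operatorname{dist}(v,F_\tau)$, because this holds at the vertices and the distance is convex. So the minimizer lies in $F_\tau$ for large $\kappa$.

*Step 2: an invariant plane.* Let $\xi_k=\frac12(\mathbf 1_{J_k}-\mathbf 1_{J_{k+1}})$ for $1\le k<n$, where $\mathbf 1_{J_k}$ is the indicator vector. These unit vectors satisfy $\langle\xi_k,\xi_{k+1}\rangle=-1/2$, and all other pairs are orthogonal. On vectors that are constant on each $J_k$, the projections $P_1$ and $P_2$ act as $\sum\xi_k\xi_k^\top$ over odd and even $k$, respectively.

For an integer $1\le\nu<n/2$, put $\varphi=\pi\nu/n$ and

$$\alpha_1=\frac2{\sqrt n}\sum_{k\text{ odd}}\sin(k\varphi)\,\xi_k,\qquad\alpha_2=-\frac2{\sqrt n}\sum_{k\text{ even}}\sin(k\varphi)\,\xi_k.$$

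The sum of $\sin^2(k\varphi)$ over either parity is $n/4$. Hence $\|\alpha_\tau\|=1$, and clearly $\|\alpha_\tau\|_\infty\le n^{-1/2}$. The addition formula for the sine and $\sin(n\varphi)=0$ give $P_1\alpha_2=\cos(\varphi)\alpha_1$ and $P_2\alpha_1=\cos(\varphi)\alpha_2$. Thus $P_\tau$ acts as $\alpha_\tau\alpha_\tau^\top$ on the plane $E=\operatorname{span}\{\alpha_1,\alpha_2\}$.

Let $m$ batteries have type 2, where $1\le m\le\mathcal I/2$, and let the others have type 1. Put $q=m/\mathcal I$ and $\mu_0=q\sin^2\varphi$. We will choose $m$ and $\nu$ so that $\mathcal I\mu_0\le1/2$.

The operator $S=(1-q)P_1+qP_2$ on $E$ has trace $1$ and determinant $(1-q)\mu_0$, which lies between $\mu_0/2$ and $\mu_0(1-\mu_0)$. Its eigenvalues are therefore $\mu\in[\mu_0/2,\mu_0]$ and $1-\mu$. Let $f_1,f_2$ be corresponding orthonormal eigenvectors. Since $q\|P_\tau x\|^2\le\langle x,Sx\rangle$, we have

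$$\|P_\tau x\|_\infty\le\sqrt{\langle x,Sx\rangle/(nq)}\qquad\text{for }x\in E. \tag{15}$$

*Step 3: the orbit.* Put $\beta=\frac14\sqrt{nq\mu}$ and, for $k\ge1$,

$$y^k=\beta(1-2\mu)^{k-1}\big(\sqrt{1-\mu}\,f_1+(-1)^{k-1}\sqrt\mu\,f_2\big).$$

Direct calculation gives

$$y^{k+1}=y^k-2Sy^k,\qquad\langle y^k,Sy^k\rangle=2\|Sy^k\|^2=2\mu(1-\mu)\|y^k\|^2. \tag{16}$$

Both eigenvalues of $\mathrm{Id}-\mathcal IS$ have modulus at least $1/2$. Hence $b=(\mathrm{Id}-\mathcal IS)^{-1}y^1\in E$ has norm at most $2\beta$. Choose the load $a=\kappa p+b$ with $\kappa$ large; its entries sum to zero. We claim that every battery $i$ of type $\tau$ satisfies

$$u_i^k=c_\tau+P_\tau S^{-1}(y^k-b)\qquad\text{for all }k\ge1. \tag{17}$$

By (15), (16), and $\mathcal I\mu\le1/2$,

$$\|P_\tau S^{-1}(y^k-b)\|_\infty\le\frac{3\beta}{\sqrt{nq\mu}}=\frac34,\qquad\|\mathcal IP_\tau y^k\|_\infty\le\frac{\mathcal I\beta\sqrt{2\mu}}{\sqrt{nq}}\le\frac14. \tag{18}$$

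Let $\bar c=(1-q)c_1+qc_2$. Since $S^{-1}(y^1-b)=-\mathcal Ib$, relations (13), (14), and (18) show that the first best response is $c_\tau-\mathcal IP_\tau b$. It does not depend on $\kappa$, and $\langle p,\bar c\rangle<0$. So the first step size is $1$ for large $\kappa$, and (17) holds for $k=1$.

If (17) holds for $k$, then $r(u^k)=\kappa p+\bar c+y^k$. The points $u_i^k-\mathcal I(\bar c+y^k)$ are bounded independently of $k$ and $\kappa$. By (13), (14), and (18), the best response is $u_i^k-\mathcal IP_\tau y^k$, so $\bar d=-\mathcal ISy^k$. By (16), the line search returns $\theta=2/\mathcal I$, and (17) holds for $k+1$.

The schedules $c_\tau-P_\tau S^{-1}b$ are admissible by (13) and (15). Their residual $\kappa p+\bar c$ is orthogonal to $E$. Hence $V(u^\ell)-V^\sharp\ge\|y^\ell\|^2$. Using $\mu\le1/4$, we obtain

$$\delta_\ell\ge\frac{\beta^2(1-2\mu)^{2\ell}}{64N}\ge\frac{q\mu_0\,e^{-8\mu_0\ell}}{10240}. \tag{19}$$

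*Step 4: the parameters.* Let $\vartheta=\sin^2(\pi/n)\le\min\{1/2,\,250/N^2\}$. There are three cases.

- If $\ell\vartheta\le2$, take $m=\lfloor\mathcal I/2\rfloor$ and the largest $\nu<n/2$ with $\sin^2\varphi\le2/\ell$. Then $2/\ell<\sin^2(\pi(\nu+1)/n)\le4\sin^2\varphi$. Since $q\in[1/3,1/2]$, we get $\mu_0\le1/\ell$ and $q\mu_0\ge1/(18\ell)$.
- If $2<\ell\vartheta\le\mathcal I$, take $\nu=1$ and $m=\lfloor\mathcal I/(\ell\vartheta)\rfloor$. Then $\mu_0\le1/\ell$ and $q\mu_0\ge1/(4\ell^2\vartheta)\ge N^2/(1000\,\ell^2)$.
- If $\ell\vartheta>\mathcal I$, take $\nu=m=1$. Then $\mu_0=\vartheta/\mathcal I\le250/(\mathcal IN^2)$ and $q\mu_0\ge1/(\ell^2\vartheta)\ge N^2/(250\,\ell^2)$.

The condition $\mathcal I\mu_0\le1/2$ holds in the first two cases because $\ell\ge2\mathcal I$, and in the third because $\vartheta\le1/2$. In every case, (19) is at least an absolute positive multiple of $\Psi(2000\,\ell)$. This factor can be absorbed into the argument of $\Psi$. ■

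*Proof of Theorem IV.4(ii):* Let $\mathcal I\ge26$. Lemma V.1 gives $\delta_\ell\ge Z(114\,\ell)$. If $\ell<2\mathcal I$, it also gives $\delta_\ell\ge e^{-8}/(114\,\ell)\ge\Psi(114e^8\ell)$. If $\ell\ge2\mathcal I$, Lemma V.2 gives a network with $\delta_\ell\ge\Psi(M_1\ell)$. Since $\Phi=\max\{Z,\Psi\}$, the network with the larger gap proves the claim.

Let $2\le\mathcal I\le25$. Lemma V.2, applied at iteration $50\ell$, gives $\delta_\ell\ge\delta_{50\ell}\ge\Psi(50M_1\ell)$. From $\min\{1,N^2/t\}\ge e^{-t/N^2}$ we get $\Psi(t)\ge e^{-t}/t\ge Z(25t)$. Hence $\Psi(t)\ge\Phi(25t)$, which completes the proof. ■

## VI. Conclusion

We have strengthened the convergence theorem of [1] to an explicit rate, which is sharp up to constant factors in the iteration count for $N\ge15$ and $\mathcal I\ge2$. The rate reflects two obstacles. The first is zigzagging under the line search. It occurs even for identical batteries, and a predetermined step size removes it. The second is the slow transfer of energy across the horizon between batteries of different types.

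The constants have not been optimized, and worst-case bounds do not show which step size is better on measured data. In particular, the second family of examples uses large load peaks and unequal charging and discharging limits. It remains open whether the cold start admits a better rate when these limits are equal, and how conversion losses change the picture.
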